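# Value Clipping Gives Polynomial-Time Private Linear Prediction with Sample Size Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Li, Fan and Li (2023) showed that differentially private SGD converges on smooth unconstrained problems with light-tailed gradient noise, and proposed clipping by loss values. Their bounds are polynomial in the smoothness, the noise level and the distance to a solution. For generalized linear models we remove the tail assumption and make the dependence on scale polylogarithmic, with a sample size nearly linear in the dimension $d$.

Suppose the losses are nonnegative, convex and at most $\Gamma(1+z^2)$ at a prediction $z$, and the features lie in the unit ball. We give an $(\epsilon,\delta)$-private algorithm that uses

$$n=O\Big(\tfrac d\epsilon\big(\tfrac1\alpha+\log\tfrac{d\Gamma R}{\delta}\big)^{50}\Big)$$

examples and polynomially many real-arithmetic operations. The expected risk of its output, with losses clipped at $1$, is at most $\alpha$ above the unclipped risk of every model of norm at most $R$. The dependence on $d$ and $\epsilon$ is optimal up to logarithms. The exponent $50$ is not optimized. As a consequence, halfspaces with margin $\gamma$ can be learned privately and improperly in polynomial time from $\frac d{\alpha\epsilon}\,\mathrm{polylog}\frac d{\alpha\gamma\delta}$ examples.

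## 1 Introduction

Unconstrained linear regression, logistic regression and support vector machines are basic tasks in private learning. The usual tool is DP-SGD with gradient clipping (DP-SGD-GC; Abadi et al., 2016). Fang et al. (2023) proved that it has excess risk $\widetilde O(\sqrt d/(n\epsilon))$ on smooth convex problems, without a Lipschitz bound or a bounded domain. They also introduced *value clipping*, which limits the contribution of an example according to its loss value.

Their analysis needs light-tailed gradient noise, and its hidden constants are polynomial in the scale of the problem. When features are ill conditioned or the margin is small, these constants can exceed any fixed power of $d$. The difficulty is computational: the exponential mechanism, applied to clipped losses over a net, needs only $\widetilde O(d)$ examples, but it takes exponential time.

An efficient algorithm could first release a private preconditioner. However, privately estimating even a Gaussian covariance to constant spectral accuracy takes $\widetilde\Omega(d^{3/2})$ examples (Kamath et al., 2022; Narayanan, 2023). To get by with $\widetilde O(d)$ examples, we adapt to the geometry of the data without revealing it. Our contributions are as follows.

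- For nonnegative convex generalized linear losses of at most quadratic growth, we give a polynomial-time private algorithm whose sample size is nearly linear in $d$, polylogarithmic in the scale, and polynomial in $1/\alpha$ (Theorem 4.5). It compares the clipped risk of its output with the unclipped risk of the best model of norm at most $R$. To our knowledge, this is the first such result without distributional assumptions.
- We obtain a polynomial-time private learner for halfspaces with margin $\gamma$ that uses $\widetilde O(d/(\alpha\epsilon))$ examples and outputs a majority vote (Corollary 5.1). For $\gamma\le d^{-1/2}$ and $\delta\le\epsilon$, this is optimal up to the logarithmic factors (Proposition 5.2).
- We show that a long adaptive sequence of weighted least-squares problems can be kept hidden, with only its last solution released privately (Proposition 4.3).

**Table 1:** Sample size for constant error and constant $\epsilon$. The notation $\widetilde O$ hides polylogarithmic factors, including those in the scale. The rows use different error measures.

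| Algorithm | Setting | Error measure | Time | Sample size |
|---|---|---|---|---|
| DP-SGD-GC (Fang et al., 2023) | Smooth, convex, light tails | Excess risk | Polynomial | $\widetilde O(\sqrt d)\cdot\mathrm{poly}(\text{scale})$ |
| Brown et al. (2024) | Least squares, no outliers | Parameter error | Polynomial | $\widetilde O(d)$ |
| Ene et al. (2025) | Separable data | Violated constraints | Polynomial | $\widetilde O(d^2)$ |
| Exponential mechanism | Assumption 4.1 | Clipped risk | Exponential | $\widetilde O(d)$ |
| This work | Assumption 4.1 | Clipped risk | Polynomial | $\widetilde O(d)$ |

## 2 Related work

Private optimization without a uniform Lipschitz bound was studied by Das et al. (2023), Asi et al. (2024) and Lowy (2026). Song et al. (2021) and Arora et al. (2022) treat unconstrained generalized linear models. These bounds are polynomial in gradient moments and in the norm of the comparator.

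The closest work hides a data-dependent covariance inside Gaussian noise. Brown et al. (2021) did this for mean estimation, and Brown et al. (2023) and Kuditipudi et al. (2023) made it efficient. Brown et al. (2024) extended it to least squares. Their accuracy guarantee applies to data whose leverage scores and residuals are already small. Our last step is a Gaussian release of the same kind, but we must create small leverage scores and residuals on arbitrary data, while optimizing a loss that need not be quadratic.

Nguyen et al. (2020) learn halfspaces efficiently with sample size polynomial in $1/\gamma$. Kaplan et al. (2025) obtained logarithmic dependence on $1/\gamma$ through private linear programming. Ene et al. (2025) reduced the number of violated constraints to $\widetilde O(d^2/\epsilon)$, the best polynomial-time bound of this kind that we know. Their output is a single halfspace, and for that kind of output their dependence on accuracy is better than ours.

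We borrow several ideas. Our potential combines logarithmic and volumetric barriers (Vaidya & Atkinson, 1993), and its weights are updated lazily, as in interior point methods (Cohen et al., 2019). Retiring examples follows the individual privacy filters of Feldman & Zrnic (2021), except that our filters depend on other examples' private data. The analysis of the hidden state is in the spirit of joint differential privacy (Kearns et al., 2014). We also use the suffix-averaging argument of Shamir & Zhang (2013) and boosting by filtering (Freund, 1995).

## 3 Preliminaries

**Notation.** Norms are Euclidean, and logarithms are natural unless marked. An *example* is a pair $(x_i,\ell_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $\ell_i:\mathbb R\to[0,\infty)$. The label and the length of the original feature vector are absorbed into $\ell_i$. The risk and the clipped risk are

$$f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad \bar f(w)=\frac1n\sum_{i=1}^n\min\{f_i(w),1\},\qquad f_i(w)=\ell_i(\langle x_i,w\rangle).$$

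Other clipping levels follow by rescaling the losses. We write $f_{\mathcal D}$ and $\bar f_{\mathcal D}$ for the corresponding expectations under a distribution $\mathcal D$. Running time counts exact real operations, including elementary functions, random draws and evaluations of $\ell_i$.

**Definition 3.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\tilde S)\in\mathcal O]+\delta$ for all events $\mathcal O$ and all datasets $S,\tilde S$ that differ by replacing one example.

**Lemma 3.2** (Secrecy of the sample; Bun et al., 2015). *Let $\mathcal A$ be $(1,\delta_0)$-DP on $m$ examples, and let $n\ge2m$. Running $\mathcal A$ on $m$ examples drawn with replacement from a dataset of size $n$ is $(6m/n,\ e^{6m/n}(4m/n)\delta_0)$-DP.*

We clip values through the concave increasing function

$$\phi(v)=v\quad(0\le v\le1),\qquad\phi(v)=1+\log v\quad(v>1).$$

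Its derivative $1/\max\{1,v\}$ is a value-clipping factor in the sense of Fang et al. (2023), with the loss in place of its square root.

## 4 Main theoretical results

Privacy will hold for all examples. Utility needs one assumption.

**Assumption 4.1.** *Each $\ell_i$ is convex, and $\ell_i(z)\le\Gamma(1+z^2)$ for all $z$, with a known $\Gamma\ge1$.*

This covers the squared, logistic, hinge and absolute losses. The growth bound also follows from the weak growth condition $\|\nabla f_i\|^2\le\beta_1(f_i-\inf f_i)+\beta_2$ of Fang et al. (2023). That condition makes $\sqrt{\beta_1f_i+\beta_2}$ Lipschitz with constant $\beta_1/2$, so $f_i(w)\le2f_i(0)+\beta_2/\beta_1+\beta_1\|w\|^2/2$.

Fix $R\ge1$ and $\delta\in(0,1)$. We replace each $\ell_i(z)$ by $\ell_i(Rz)$ and multiply the final output by $R$. Until Theorem 4.5, comparators therefore have norm at most $1$, and the growth constant is $\Gamma R^2$. Choose an integer $M\ge c_0\log(2d\Gamma R/\delta)$, where $c_0$ is a sufficiently large absolute constant, and set

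$$K=M^{50},\qquad m=Kd,\qquad\kappa=M^{-44},\qquad\theta=M^{-5},\qquad N=5mM^{12}.\tag{1}$$

**The hidden state.** The algorithm runs on $m$ examples. Example $i$ holds a center $c_i$ and a width $t_i$. This pair is *admissible* if $|c_i|\le m$ and $0<t_i\le m$. It describes an interval $[c_i-M^3t_i,\ c_i+M^3t_i]$ that is meant to contain the prediction on $x_i$. The *charge* $\chi_i$ of an interval is defined by

$$F_i(c,t)=\max\{\ell_i(c-M^3t),\ \ell_i(c+M^3t)\},\qquad\chi_i(c,t)=M\min\{\phi(F_i(c,t)),M\}.$$

The current model is a weighted ridge fit to the centers:

$$\mu=\arg\min_w\ \|w\|^2+\sum_i\frac{(\langle x_i,w\rangle-c_i)^2}{t_i^2}.$$

With $z_i=x_i/t_i$, put

$$H=I+\sum_iz_iz_i^\top,\qquad P_{ij}=z_i^\top H^{-1}z_j,\qquad\tau_i=P_{ii},\qquad r_i=\frac{\langle x_i,\mu\rangle-c_i}{t_i}.$$

We call $\tau_i$ the *leverage* and $r_i$ the *residual*. An *adjustment* replaces $(c_i,t_i)$ by $(c_i+at_i,(1+b)t_i)$. Its *gain* is

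$$G_i(a,b)=\chi_i(c_i,t_i)-\chi_i(c_i+at_i,(1+b)t_i)+r_i^2+K\tau_i-\frac{(r_i-a)^2+K\tau_i}{(1+b)^2}+\log(1+b).\tag{2}$$

Each example also has an *exposure* $Q_i$. Just before example $j$ is adjusted, $Q_j$ increases by $\kappa$ and every other $Q_i$ increases by $P_{ij}^2$. Table 2 lists all moves of the algorithm.

**Table 2:** Moves and their urgencies. All three widenings set $t_i\leftarrow\min\{m,e^{1/M}t_i\}$. Retiring an example only marks it; it remains in $H$ and $\mu$.

| Move $e$ | Available when | Urgency $U_e$ |
|---|---|---|
| Stop | Always | $1$ |
| Adjust $i$ by $(a,b)$ | $i$ is not retired, $a,b\in\theta^2\mathbb Z\cap[-2\theta,2\theta]$, and the new pair is admissible | $\min\{2,G_i(a,b)/\theta^2\}$ |
| Widen $i$ for leverage | Always | $K\tau_i/M^4$ |
| Widen $i$ for residual | Always | $\log(1+\lvert r_i\rvert/M^2)$ |
| Widen $i$ after retirement | $i$ is retired and $t_i\le m/2$ | $3$ |
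| Retire $i$ | $i$ is not retired | $Q_i/(M^{13}\kappa)$ |

---

**Algorithm 1** Hidden least squares with value clipping

1. **Input:** $m$ examples and the parameters (1).
2. Set $c_i=0$, $t_i=m$ and $Q_i=0$ for all $i$. No example is retired.
3. **For** $N$ steps:
   - Choose an available move $e$ with probability proportional to $\exp(MU_e)$.
   - If $e$ is Stop, **return** $w_{\rm priv}\sim\mathcal N(\mu,H^{-1})$. Otherwise carry out $e$.
4. **Return** $w_{\rm priv}=0$.

---

**Proof sketch:**

- Adjustments and widenings decrease one potential. With high probability, the run therefore stops and all leverages stay below $\kappa$.
- Deleting an example $o$ changes the urgency of a likely adjustment or widening of $i$ by at most $M^{12}|P_{io}|$. The exposure $Q_o$ controls the sum of the squares of these changes. Since $\sum_oP_{io}^2\le\kappa$, few examples accumulate enough exposure to retire.
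- Retirement decisions use private data too. Their total sensitivity to $o$ is again controlled by $Q_o$, so no second filter is needed.
- When the run stops, no interval gains much by moving toward a comparator. Convexity and the normal equations turn this into a risk bound.

---

Call a sequence of moves from the initial state *regular* if every move has urgency within $1/2$ of the largest available urgency.

**Proposition 4.2** (Regular runs). *For arbitrary examples, the following hold throughout every regular sequence.*

- *(a) Fewer than $N$ moves other than Stop occur. Also $\|\mu\|^2+\sum_ir_i^2\le2mM^2$, and every widening multiplies a width by exactly $e^{1/M}$.*
- *(b) Every exposure is at most $\bar Q:=3M^{13}\kappa$, and at most $20m/M$ examples retire.*
- *(c) Every leverage is at most $\kappa$.*

*With probability at least $1-e^{-M/5}$, the run of Algorithm 1 is regular and ends with Stop.*

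Composition over all $N$ moves would lose a polynomial factor in $d$. The next result avoids that loss.

**Proposition 4.3** (Privacy). *Algorithm 1 is $(1,\delta/2)$-DP, whether or not Assumption 4.1 holds.*

**Proposition 4.4** (Utility). *Under Assumption 4.1, for every $\|u\|\le1$,*

$$\mathbb E\,\frac1m\sum_{i=1}^m\min\{f_i(w_{\rm priv}),1\}\le\frac1m\sum_{i=1}^mf_i(u)+\frac{50}M.$$

We now return to the original scale.

**Theorem 4.5.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\Gamma,R\ge1$. Let $M\ge c_0\log(2d\Gamma R/\delta)$ be an integer, and let $n\ge6dM^{50}/\epsilon$. Run Algorithm 1 on $m$ examples drawn with replacement from the dataset. This procedure is $(\epsilon,\delta)$-DP and uses $\mathrm{poly}(d,M)$ operations. Under Assumption 4.1, for an absolute constant $c_1$:*

- *On every dataset, $\ \mathbb E\,\bar f(w_{\rm priv})\le\min_{\|u\|\le R}f(u)+c_1/M$.*
- *On $n$ independent examples from $\mathcal D$, $\ \mathbb E\,\bar f_{\mathcal D}(w_{\rm priv})\le\min_{\|u\|\le R}f_{\mathcal D}(u)+c_1/M$.*

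*Consequently, error $\alpha\in(0,1)$ is achieved with $n=O\big(d\,\epsilon^{-1}(\alpha^{-1}+\log(2d\Gamma R/\delta))^{50}\big)$.*

**Remark 4.1.** The clipping on the left is necessary. A private algorithm cannot reliably fit an example that is alone in its direction, and such an example can contribute order $\Gamma/n$ to the unclipped risk.

**Remark 4.2.** Suppose constraints $\langle x_i,w\rangle\ge b_i$ are all satisfied with slack $\gamma$ by a point of norm at most $R$. Apply Theorem 4.5 to $\ell_i(z)=\max\{0,1-(z-b_i)/\gamma\}$. In expectation, the output satisfies a $1-\alpha$ fraction of the constraints once $n\ge(d/\epsilon)\,\mathrm{poly}(1/\alpha,\log(dR/(\gamma\delta)))$.

## 5 Learning halfspaces

A distribution on pairs $(x,y)$, with $\|x\|\le1$ and $y\in\{\pm1\}$, has *margin* $\gamma$ if some unit vector $u$ satisfies $y\langle u,x\rangle\ge\gamma$ almost surely. For this problem, boosting removes the large power of $1/\alpha$.

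**Corollary 5.1.** *Let $\epsilon\in(0,1]$ and $\alpha,\gamma,\delta\in(0,1)$. There is a polynomial-time $(\epsilon,\delta)$-DP learner that outputs a majority of $O(\log(2/\alpha))$ halfspaces and has expected error at most $\alpha$ on every distribution with margin $\gamma$. Its sample size is*

$$O\Big(\frac d{\alpha\epsilon}\log^{51}\frac{2d}{\alpha\gamma\delta}\Big).$$

The matching lower bound is a standard consequence of group privacy. We include it for completeness.

**Proposition 5.2.** *Let $d\ge2$ and $\delta\le\epsilon\le1$. Every $(\epsilon,\delta)$-DP learner using $n$ examples has expected error $\Omega(\min\{1,d/(n\epsilon)\})$ on some distribution with margin $d^{-1/2}$.*

The clipped hinge loss dominates the classification error. Hence the dependence on $d$ and $\epsilon$ in Theorem 4.5 is also optimal up to logarithms, already for $\Gamma=2$ and $R=\sqrt d$.

## 6 Conclusion and future work

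For the clipped risk of convex generalized linear models, polynomial time is compatible with the nearly linear dimension dependence of the exponential mechanism. No smoothness or tail assumption is needed, and the algorithm accesses each loss only through its values.

The result is theoretical, and with the parameters (1) the algorithm is not practical. Two questions remain open here. The first is whether a single linear model can achieve error $\widetilde O(d/(n\epsilon))$ in polynomial time. The second is whether nearly linear sample size is efficiently achievable for general convex losses, where our rank-one identities do not apply.

## Appendix A Lemmas

### A.1 Standard facts

By the choice of $c_0$, the integer $M$ exceeds any fixed absolute constant, and

$$\log N\le M/100,\qquad e^{-M/10}\le\delta/30,\qquad1+\log\big(\Gamma R^2(1+4M^6m^2)\big)\le M.\tag{3}$$

At most $m(4/\theta+1)^2+4m+1\le N$ moves are available in any state. Since $\sum_iz_iz_i^\top\preceq H$,

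$$P_{ij}^2\le\tau_i\tau_j,\qquad\sum_jP_{ij}^2\le\tau_i,\qquad\sum_i\tau_i\le d.\tag{4}$$

Suppose $t_j^{-2}$ is multiplied by $1+\eta$. The determinant lemma and the Sherman–Morrison formula give

$$\log\det H\mapsto\log\det H+\log(1+\eta\tau_j),\qquad\tau_i\mapsto\tau_i-\frac{\eta P_{ij}^2}{1+\eta\tau_j}\quad(i\ne j).\tag{5}$$

Let primes denote quantities computed with example $o$ left out of $H$ and of the fit $\mu$. For all $i,j$, including $o$,

$$P'_{ij}=P_{ij}+\frac{P_{io}P_{oj}}{1-\tau_o},\qquad r_i'=r_i+\frac{P_{io}\,r_o}{1-\tau_o}.\tag{6}$$

### A.2 Other lemmas

The first lemma lets us charge privacy loss only to the moves that are actually chosen.

**Lemma A.1.** *Let $\xi$ be a random variable with $M|\xi|\le1/8$, and put $X=-\xi+\log\mathbb Ee^\xi$. Then $\mathbb E\exp(MX-2M^2\xi^2)\le1$.*

*Proof.* For $|x|\le1/8$ we have $e^{-x-2x^2}\le1-x-x^2$ and $e^x\le1+x+x^2$. Therefore

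$$\mathbb Ee^{-M\xi-2M^2\xi^2}\le e^{-M\mathbb E\xi-M^2\mathbb E\xi^2},\qquad(\mathbb Ee^\xi)^M\le e^{M\mathbb E\xi+M\mathbb E\xi^2}.$$

The product is at most $1$. ∎

**Lemma A.2.** *For $k\ge2$ independent examples from a distribution $\mathcal D$ with convex losses,*

$$\mathbb E\sup_{w\in\mathbb R^d}\Big|\frac1k\sum_{i=1}^k\min\{f_i(w),1\}-\bar f_{\mathcal D}(w)\Big|=O\Big(\sqrt{\tfrac{d\log k}k}\Big).$$

*Proof.* Write $\min\{f_i(w),1\}=\int_0^1\mathbf 1[f_i(w)>v]\,dv$. For fixed $v$, the set $\{w:f_i(w)\le v\}$ is an intersection of at most two halfspaces. So the $k$ indicators take at most $(4k+1)^d$ joint values as $w$ varies. Symmetrization and the maximal inequality for a finite class give the bound for each $v$. Integrate over $v$. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Proposition 4.2

Stop has urgency $1$, so every move of a regular sequence has urgency at least $1/2$. When an adjustment or Stop is chosen, all urgencies are at most $5/2$. At such a step,

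$$K\tau_i\le\tfrac52M^4\ \text{ and }\ |r_i|\le12M^2\ \text{ for all }i,\qquad t_i>m/2\ \text{ for all retired }i.\tag{7}$$

**Part (a).** Define the nonnegative potential

$$\Phi=\|\mu\|^2+\sum_ir_i^2+K\log\det H+\sum_i\log\frac m{t_i}+\sum_{i\text{ not retired}}\chi_i(c_i,t_i).$$

Initially $\Phi\le K/m+mM^2\le2mM^2$. We show by induction that $\Phi$ never increases.

While $\Phi\le2mM^2$, we have $\|\mu\|\le m$. An example with $t_i>m/2$ then satisfies

$$|r_i|\le4,\qquad\tau_i\le4/m^2.\tag{8}$$

Its available widenings have urgency below $1/2$. So only examples with $t_i\le m/2$ are widened, and the factor is exactly $e^{1/M}$.

To bound the new value of $\Phi$ after a move, evaluate the new ridge objective at the old $\mu$, and use (5) with $\log(1+x)\le x$. This gives the following.

- An adjustment lowers $\Phi$ by at least its gain (2), which is at least $\theta^2/2$.
- A widening for leverage or residual has $r_i^2+K\tau_i\ge M^4/3$. Charges lie in $[0,M^2]$, so $\Phi$ falls by at least $(1-e^{-2/M})M^4/3-M^2\ge1$.
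- A widening after retirement lowers $\Phi$ by at least $1/M$.
- A retirement does not increase $\Phi$.

There are thus at most $4mM^{12}$ adjustments and widenings, and at most $m$ retirements. The total is less than $N$.

**Part (b).** Exposures change only at adjustments. At those steps (7) gives $\tau_i\le\kappa$ for all $i$.

An example that is not retired has $Q_i\le\frac52M^{13}\kappa$ before an adjustment, and gains at most $\kappa$. By (4), (7) and (8), a retired example gains at most $4\kappa/m^2$ per adjustment, hence at most $\kappa$ in total. Therefore $Q_i\le\bar Q$.

By (4), each adjustment raises $\sum_iQ_i$ by at most $2\kappa$. An example retires only when $Q_i\ge M^{13}\kappa/2$. So at most $4N/M^{13}=20m/M$ examples retire.

**Part (c).** By (a) and (b), every urgency other than a leverage urgency is at most $M$. Put $h=2M^5/K$ and $\lambda=\max_i\tau_i$. If $\lambda>h$, the chosen move must be a widening for leverage, of an example with

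$$\tau_i\ge\lambda-\frac{M^4}{2K}\ge(1-1/M)\lambda.$$

Initially $\lambda\le h$. A move changes one weight $t_i^{-2}$ by a factor in $[0.9,1.1]$, so it at most doubles $\lambda$.

Consider the first $p$ steps of a maximal block of consecutive steps taken with $\lambda>h$. Let $\lambda_1,\dots,\lambda_p$ be the values of $\lambda$ before these steps, so that $\lambda_1\le2h$. By (5), step $s$ lowers $\log\det H$ by at least

$$(1-e^{-2/M})(1-1/M)\lambda_s\ge\frac2M(1-1/M)^2\lambda_s.$$

By the Cauchy–Binet formula, $\log\det H$ is a convex function of the variables $\log t_i^{-2}$. Its gradient is $(\tau_i)_i$. Hence steps $s,\dots,p$ together lower it by at most $\frac2M(p-s+1)\lambda_s$.

Let $A_j$ be the average of the last $j$ numbers among $\lambda_1,\dots,\lambda_p$. The two estimates give $\lambda_{p-j+1}\ge(1-2/M)A_j$. For $j\ge2$, it follows that

$$(j-1)A_{j-1}=jA_j-\lambda_{p-j+1}\le(j-1+2/M)A_j.$$

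Multiplying these inequalities and using (3),

$$\lambda_p=A_1\le e^{2(1+\log N)/M}A_p\le\frac{e^{2(1+\log N)/M}}{1-2/M}\,\lambda_1\le4h.$$

Thus $\lambda\le4h$ before every move, and $\lambda\le8h\le\kappa$ after it.

Finally, a step chooses a move more than $1/4$ below the largest urgency with probability at most $Ne^{-M/4}$. Over $N$ steps this has probability at most $N^2e^{-M/4}\le e^{-M/5}$. By (a), a regular run reaches Stop. ∎

### B.2 Proof of Proposition 4.3

Fix a dataset $S$ of $m$ examples and an example $o\in S$. Let $\mathbb P$ be the law of the moves and the output on $S$.

Define a *ghost run*, with law $\mathbb P'$, as follows. It has the same available moves, including those of $o$. It computes urgencies from $r_i'$, $\tau_i'$ and $Q_i'$, and it outputs a draw from $\mathcal N(\mu',H'^{-1})$. The exposures $Q_i'$ are accumulated using $P'$, except that adjustments of $o$ add nothing to $Q_i'$ for $i\ne o$.

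The moves of $o$ in the ghost run affect neither the output distribution nor the urgency of any other move. Conditioned on not belonging to $o$, the next move has the law it would have on $S\setminus\{o\}$, with the parameters (1) unchanged. We can therefore couple the ghost run and the run on $S\setminus\{o\}$ so that their outputs agree whenever the ghost run reaches Stop.

A sequence of moves determines both urgencies $U_e$ and $U_e'$. "Regular" always refers to $U$. Call a move *plausible* if $U_e\ge\max U-1$ or $U_e'\ge\max U'-1$.

**Lemma B.1.** *After any regular sequence, every plausible move satisfies $|U_e-U_e'|\le M^{-21}$. Moreover, the moves chosen along any regular sequence satisfy $\sum(U_e-U_e')^2\le M^{-5}$, where each term is evaluated when its move is chosen.*

*Proof.* Stop and widening after retirement have $U_e=U_e'$. We treat the other moves in three steps.

*Step 1: a plausible adjustment or widening of $i$ satisfies*

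$$|U_e-U_e'|\le M^{12}|P_{io}|.\tag{9}$$

Put $p=|P_{io}|\le\kappa$. By (6), $|\tau_i-\tau_i'|\le2\kappa p$ and $|r_i-r_i'|\le2p|r_o|$. A leverage urgency therefore changes by at most $2M^2p$.

For the other two cases, let $\hat r$ be $r$ or $r'$, according to which urgencies make $e$ plausible. In both cases $|\hat r_o|\ge|r_o|$.

Suppose $e$ is a widening for residual. Comparing it with the widening of $o$ for residual gives $|r_o|\le3(M^2+|\hat r_i|)$. Hence $|r_i-r_i'|\le6p(M^2+|\hat r_i|)$, and the urgency changes by at most $12p$.

Suppose $e$ is an adjustment. Then all the urgencies in question are at most $3$, so $|\hat r_i|$ and $|r_o|$ are at most $20M^2$. Consequently $|r_i|$ and $|r_i'|$ are at most $21M^2$. On this range, (2) gives $|\partial G_i/\partial r_i|\le M^3\theta$ and $|\partial G_i/\partial\tau_i|\le5K\theta$. The charges are identical in the two runs. So the urgency changes by at most $(40M^5+10M^6)p/\theta\le M^{12}p$.

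*Step 2: summing over adjustments and widenings.* We bound the sum of $P_{io}^2$ over these moves, where $i$ is the example being moved.

Adjustments contribute at most $Q_o$, by the definition of exposure and $\tau_o^2\le\kappa$.

Each adjustment multiplies a width by at least $1-2\theta\ge e^{-1/M}$. The width $t_o$ starts at $m$ and never exceeds $m$. So $o$ is widened at most as often as it is adjusted, which is at most $Q_o/\kappa$ times. Its own widenings contribute at most $Q_o$.

By (5), widening an example $i\ne o$ raises $\tau_o$ by at least $P_{io}^2/M$. The leverage $\tau_o$ can fall in only two ways. An adjustment of $i\ne o$ lowers it by at most $P_{io}^2$, and a move of $o$ lowers it by at most $\kappa$. These decreases total at most $2Q_o$. Since $0\le\tau_o\le\kappa$, widenings of other examples contribute at most $M(\kappa+2Q_o)$.

Using $Q_o\le\bar Q$, we obtain

$$\sum P_{io}^2\le2Q_o+M(\kappa+2Q_o)\le10M^{14}\kappa.\tag{10}$$

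*Step 3: retirements.* Summing over past adjustments, with $j$ the adjusted example, define

$$v_i^2=\sum_{j\notin\{i,o\}}(P_{ij}-P_{ij}')^2,\qquad g_i=\sum_{j=o}P_{io}^2\quad(i\ne o),\qquad g_o=0.$$

The Cauchy–Schwarz inequality gives

$$|Q_i-Q_i'|\le q_i:=2\sqrt{\bar Q}\,v_i+v_i^2+g_i.$$

By (4) and (6), an adjustment of $j\ne o$ adds at most $4P_{oj}^2\sum_iP_{io}^2\le4\kappa P_{oj}^2$ to $\sum_iv_i^2$. Hence $\sum_iv_i^2\le4\kappa\bar Q$.

Example $o$ is adjusted at most $\bar Q/\kappa$ times. So $g_i\le\kappa\bar Q$ and $\sum_ig_i\le\bar Q$, which give $\sum_ig_i^2\le\kappa\bar Q^2$. Together,

$$\|q\|\le(4\sqrt\kappa+4\kappa+\sqrt\kappa)\bar Q\le9\sqrt\kappa\,\bar Q.$$

Every retirement urgency therefore changes by at most $27\sqrt\kappa$. Each $q_i$ is nondecreasing in time, and each example retires at most once. So the chosen retirements contribute at most $729\kappa$ to the sum of squares, even though they occur at different times.

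For a plausible move we have shown $|U_e-U_e'|\le\max\{M^{12}\kappa,27\sqrt\kappa\}\le M^{-21}$. Moves of a regular sequence are plausible. By (9) and (10), their sum of squares is at most $(10M^{38}+729)\kappa\le M^{-5}$. ∎

**Both runs are regular with high probability.** Suppose each move of the ghost run is within $1/4$ of $\max U'$. This has probability at least $1-e^{-M/5}$. After a regular prefix, both the chosen move and a maximizer of $U$ are plausible. By Lemma B.1, the chosen move is then within $1/2$ of $\max U$. By induction the ghost run is regular, and so it reaches Stop.

**The likelihood ratio of the moves.** We bound $\mathbb P$ in terms of $\mathbb P'$. The opposite direction is identical, with the two sets of urgencies interchanged.

After a regular prefix, put $\xi_e=M(U_e'-U_e)$ for plausible moves. Put $\xi_e=0$ for all other moves and after all other prefixes. Let $\pi$ and $\pi'$ be the two laws of the next move, and let $X_e=-\xi_e+\log\mathbb E_\pi\exp(\xi)$.

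Moves that are not plausible have total $\pi'$-probability at most $Ne^{-M}$. Comparing the two normalizing constants, a plausible move after a regular prefix satisfies

$$\frac{\pi(e)}{\pi'(e)}\le\frac{\exp(X_e)}{1-Ne^{-M}}.$$

By Lemmas A.1 and B.1, the process $\exp(M\sum X-2M^2\sum\xi^2)$, with sums over the chosen moves, is a $\mathbb P$-supermartingale. By Markov's inequality, except with probability $e^{-M/10}$,

$$\sum X\le\tfrac1{10}+2M\sum\xi^2.$$

On a regular run, $\sum\xi^2\le M^{-3}$. When both events hold, the likelihood ratio of the whole sequence is at most

$$\exp\big(\tfrac1{10}+2M^{-2}+2N^2e^{-M}\big)\le e^{1/4}.$$

**The likelihood ratio of the output.** Fix a regular sequence ending in Stop, and put $y=(\langle x_o,w\rangle-c_o)/t_o$. The two Gaussian densities differ by the factor $e^{-y^2/2}$ and a normalization. By (6), their log ratio is

$$\frac12\Big(\frac{r_o^2}{1-\tau_o}-y^2-\log(1-\tau_o)\Big).$$

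The law of $y$ is $\mathcal N(r_o,\tau_o)$ in one run and $\mathcal N(r_o',\tau_o')$ in the other. By (7), $|r_o|\le12M^2$ and $\tau_o\le\kappa$. So in either run $|y-r_o|\le M^{-20}$, except with probability $e^{-M}$. The log ratio then has absolute value at most $1/4$.

**Conclusion.** For every event, each of $\mathbb P$ and $\mathbb P'$ is at most $e^{1/2}$ times the other, plus $3e^{-M/10}$. By the coupling, the outputs on $S$ and on $S\setminus\{o\}$ satisfy the same inequalities with additive term $5e^{-M/10}$. Replacing an example is a deletion followed by an insertion. This gives privacy parameters $1$ and $5(1+e^{1/2})e^{-M/10}\le\delta/2$. ∎

### B.3 Proof of Proposition 4.4

Consider a regular run at the moment it stops. By Assumption 4.1 and (3), the cap in the definition of the charge is inactive, so $\chi_i=M\phi(F_i)$. By convexity, $F_i$ is the maximum of $\ell_i$ over its interval. In particular, passing to a subinterval cannot raise the charge.

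Fix an example that is not retired, and omit its index. Write $F=F(c,t)$ and $W=1+2r^2+2K\tau$. Every available adjustment has gain at most $\frac32\theta^2$.

Take real $a,b\in[-\theta,\theta]$ that lead to an admissible pair. Round $a$ toward zero to the grid, and round $b$ to a grid point in $[b-2\theta^2,b-\theta^2]$. The result is an available adjustment, and its interval lies inside the one given by $(a,b)$. Expanding the smooth part of (2) to first order, we obtain

$$\chi(c,t)-\chi(c+at,(1+b)t)+2ra+Wb\le CW\theta^2\tag{11}$$

for an absolute constant $C$. We use (11) twice.

**Residuals.** Suppose $|r|>1$, and take $a=\theta\,\mathrm{sign}(r)$ and $b=-\theta/M^3$. The new center lies between $c$ and $\langle x,\mu\rangle$, so the pair is admissible. The new interval lies inside the old one. Then (11) gives $|r|\le W/M^3$, and (7) gives $r^2\le W/4$. Whether or not $|r|>1$, it follows that

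$$W\le3+4K\tau.\tag{12}$$

**Moving toward the comparator.** Put $s=\langle x,u\rangle$ and $D=(s-c)/t$, and choose

$$h=\frac\theta{2+|D|},\qquad a=hD,\qquad b=h\Big(\frac{|D|}{M^4}-2\Big).$$

The new center lies between $c$ and $s$. If $t>m/2$, then $|D|\le4$ and $b<0$. So the new pair is admissible.

Each endpoint of the new interval has the form

$$c+h'(s-c)\pm(1-2h)M^3t,\qquad h'\in\{(1-1/M)h,\ (1+1/M)h\}.$$

Since $h'\le2h$, this equals $(1-h')\zeta+h's$ for a point $\zeta$ of the old interval. By convexity, the new value of $F$ is at most $F-(1-1/M)hF+(1+1/M)h\,\ell(s)$. Because $\phi$ is concave and increasing, with $\phi'(F)=1/\max\{1,F\}$, the charge falls by at least

$$h\big[(M-1)\min\{F,1\}-(M+1)\ell(s)\big].$$

Substitute this into (11) and divide by $h$:

$$(M-1)\min\{F,1\}-(M+1)\ell(s)+2rD+W\Big(\frac{|D|}{M^4}-2\Big)\le CW\theta(2+|D|).$$

As $C\theta\le M^{-4}$, the term in $|D|$ on the left absorbs the one on the right. Restore the index and use $D=r_i-\langle z_i,\mu-u\rangle$. Dropping the term $-2r_i^2$,

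$$(M-1)\min\{F_i,1\}\le(M+1)f_i(u)+2r_i\langle z_i,\mu-u\rangle+3W_i.\tag{13}$$

**Summation.** The normal equations read $\sum_ir_iz_i=-\mu$. Hence, summing over all examples,

$$\sum_i2r_i\langle z_i,\mu-u\rangle=2\langle\mu,u-\mu\rangle\le\tfrac12.$$

By (7) and (8), the term of a retired example has absolute value at most $16(\|\mu\|+1)/m\le1$. By (4) and (12), the $W_i$ of the other examples sum to at most $3m+4Kd=7m$. Summing (13) and using $f_i(u)\ge0$,

$$(M-1)\sum_{i\text{ not retired}}\min\{F_i,1\}\le(M+1)\sum_{i=1}^mf_i(u)+23m.$$

The variable $(\langle x_i,w_{\rm priv}\rangle-c_i)/t_i$ has law $\mathcal N(r_i,\tau_i)$. By (7) it lies in $[-M^3,M^3]$ except with probability $e^{-M}$, and then $f_i(w_{\rm priv})\le F_i$.

Let $v=\frac1m\sum_if_i(u)$. Accounting for retired examples and for runs that are not regular, the expected clipped risk is at most

$$\frac{(M+1)v+23}{M-1}+\frac{20}M+e^{-M}+e^{-M/5}.$$

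For $v\le1$ this is at most $v+50/M$. For $v>1$ the claim is trivial. ∎

### B.4 Proof of Theorem 4.5

Since $6m/n\le\epsilon\le1$, privacy follows from Proposition 4.3 and Lemma 3.2. There are at most $N$ steps. Each inverts one $d\times d$ matrix and evaluates at most $N$ urgencies, so the cost is $\mathrm{poly}(d,M)$.

The $m$ selected examples are independent draws from the empirical distribution. Apply Proposition 4.4 with a fixed comparator, average over the draws, and use Lemma A.2 with $k=m$. As $\sqrt{d\log m/m}\le1/M$, this gives the first bound.

For the second bound, apply the first with a minimizer of $f_{\mathcal D}$ over the ball of radius $R$. Then average over the dataset and use Lemma A.2 with $k=n\ge m$. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Corollary 5.1

Use the hinge losses $\ell(z)=\max\{0,1-yz\}$, with $\Gamma=2$ and $R=1/\gamma$. Let $J=\lceil\log_2(2/\alpha)\rceil$. Take $M$ to be a large constant multiple of $\log(2d/(\alpha\gamma\delta))$, rounded up, and let $n_0=\lceil6m/\epsilon\rceil$. By Theorem 4.5, $n_0$ examples from any distribution with margin $\gamma$ yield a halfspace of expected error at most $c_1/M$.

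Split the data into $J$ blocks of $2^{J+1}n_0$ examples. Let $k_j(x,y)$ count the mistakes of the first $j$ halfspaces on $(x,y)$, and put $\Psi_j=\min\{4^{k_j},2^J\}$. In round $j$, accept each example of block $j$ independently with probability $2^{-J}\Psi_{j-1}$. Apply Theorem 4.5 to the first $n_0$ accepted examples, padding with zero losses if there are too few.

Each example is used in only one round. For fixed acceptance coins, replacing it changes that round's input multiset by at most one replacement. The procedure of Theorem 4.5 depends only on this multiset, so the learner is $(\epsilon,\delta)$-DP.

Since $\Psi_{j-1}\ge1$, padding occurs with probability at most $e^{-n_0/4}\le1/M$. Otherwise the input consists of independent draws from the distribution reweighted by $\Psi_{j-1}$, which also has margin $\gamma$. A mistake multiplies $\Psi$ by at most $4$. Taking expectations over the algorithm and a fresh example,

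$$\mathbb E\Psi_j\le\Big(1+\frac{3(c_1+1)}M\Big)\mathbb E\Psi_{j-1}.$$

Our choice of $M$ gives $\mathbb E\Psi_J\le2$. If the majority vote errs, then $k_J\ge J/2$ and $\Psi_J=2^J$. The expected error is therefore at most $2^{1-J}\le\alpha$. The sample size is $J2^{J+1}n_0$, which has the stated order. ∎

### C.2 Proof of Proposition 5.2

Let $p=\min\{1/d,1/(8n\epsilon)\}$, and draw independent uniform signs $\sigma_1,\dots,\sigma_{d-1}$. Give mass $p$ to each pair $(\mathbf e_j,\sigma_j)$, where $\mathbf e_j$ is the $j$th basis vector. Give the remaining mass to $(\mathbf e_d,1)$. This distribution has margin $d^{-1/2}$.

Fix $j<d$, the other signs, and the sampled features. By Markov's inequality, with probability at least $1/2$ the vector $\mathbf e_j$ occurs at most $1/(4\epsilon)$ times. On that event, let $q_\pm$ be the probability of a mistake at $\mathbf e_j$ when $\sigma_j=\pm1$. Group privacy and $\delta\le\epsilon$ give

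$$1-q_+\le e^{1/4}q_-+\tfrac14e^{1/4},$$

so $q_++q_-\ge1/2$. Averaged over the signs, the expected error is at least $(d-1)p/8$. Some choice of signs attains this bound. ∎
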